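\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{microtype}
\usepackage[hidelinks]{hyperref}
\usepackage{enumitem}
\setlist[enumerate]{itemsep=3pt,topsep=5pt}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\ind}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\st}{\xrightarrow{\mathcal L\text{-}s}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{A short proof of Guo's fixed-time stable limit theorem\\
for non-normalized functionals on irregular time grids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\vspace{-1.5em}
\begin{abstract}
Consider an It\^o semimartingale satisfying hypothesis (H) and sampled
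with steps $\tau_{i+1}^n-\tau_i^n=(n\theta_{\tau_i^n})^{-1}$, where
$\theta$ is adapted, c\`adl\`ag, and bounded away from zero and infinity
on compact intervals. Let $f$ be a $C^2$ function with $f(0)=0$,
$Df(0)=0$ and $\norm{D^2f(x)}=o(\norm x)$ at zero. Guo proved that the
sum of $f$ over the increments, centered at the sum of $f$ over the jumps
and multiplied by $\sqrt n$, converges stably, jointly at finitely many
deterministic times. We give a shorter proof under the same assumptions.
A bisection argument, using only conditional second moments, gives a
Lipschitz bound for the error as a function of the semimartingale. This
reduces the theorem to processes with finite jump activity and piecewise
constant volatility, for which the expansion at a jump holds path by
path. The proof needs no enlargement of filtration, no It\^o expansion
of the error, and no cutoff of $f$ near zero.
\end{abstract}

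\section{Introduction}\label{sec:introduction}

Let $X$ be an It\^o semimartingale observed at times
$0=\tau_0^n<\tau_1^n<\cdots$ with mesh tending to zero. If $f$ is
continuous and small enough near the origin, the non-normalized functional
\[
 \sum_{i\ge1:\ \tau_i^n\le t}f\bigl(X_{\tau_i^n}-X_{\tau_{i-1}^n}\bigr)
\]
converges in probability to $\sum_{s\le t}f(\Delta X_s)$. For powers
larger than two this goes back to L\'epingle \cite{Lep}. On the regular
grid $\tau_i^n=i/n$, the associated central limit theorem is due to
Jacod \cite{Jac}; its multidimensional form is
\cite[Theorem 5.1.2]{JP}.

On an irregular grid the limit depends on the sampling mechanism.
Continuous processes are treated by Hayashi, Jacod and Yoshida \cite{HJY}
and, for hitting times, by Fukasawa and Rosenbaum \cite{FR}. For quadratic
variation in the presence of jumps, see Bibinger and Vetter \cite{BV} and
Vetter and Zwingmann \cite{VZ}. This paper concerns the scheme of Lindberg
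and Rootz\'en \cite{LR}, in which the step taken at $\tau_i^n$ has length
$(n\theta_{\tau_i^n})^{-1}$ for an adapted process $\theta$.
Guo \cite{Guo} extended the fixed-time central limit theorem to this
scheme. The assumptions are hypothesis (H) for $X$, c\`adl\`ag paths and
local bounds for $\theta$ and $1/\theta$, and a $C^2$ function $f$ with
$f(0)=0$, $Df(0)=0$ and $\norm{D^2f(x)}=o(\norm x)$ at zero. Our purpose
is to prove that theorem more simply.

The proof in \cite{Guo}, the only earlier one known to us, follows the
plan of \cite[Sections 4.4 and 5.1]{JP}. It keeps $X$ fixed and
approximates $f$ by functions vanishing near zero. Besides a limit theorem
for the local marks, that is, the position of a jump in its sampling
interval and the two adjacent Brownian increments, this plan requires two
separate analytic arguments. The first, \cite[Lemma 5.1]{Guo}, expands $X$
around a large jump. It enlarges the filtration, checks that the random
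endpoints become stopping times, splits the remaining jumps at the level
$n^{-1/4}$, and freezes the volatility on each side. The second,
\cite[Lemma 5.2]{Guo}, controls the part of $f$ near zero through
It\^o's formula, two kernel inequalities and fourth moments.

We keep $f$ fixed and approximate $X$. If an increment is split into two
halves $x$ and $y$, the functional changes by $f(x+y)-f(x)-f(y)$, which is
of order $\norm x^2\norm y+\norm x\norm y^2$. Neither half appears with a
power above two. On an interval of length $h$, conditional second moments
therefore bound this change by a multiple of $h^{3/2}$ in $L^1$, whatever
the jump activity. Since $3/2>1$, repeated halving gives a convergent
geometric series. Applied to two processes at once, the computation shows
that their normalized errors are close whenever their coefficients are
(Lemma~\ref{lem:bisection}). We can then delete the small jumps and make
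the volatility piecewise constant in a single step. After that, the
increment around a jump is an explicit function of the marks, up to a
drift of order $1/n$, and neither of the two arguments above is needed.

Several ingredients are borrowed. Summing over dyadic refinements is the
mechanism of the sewing lemma of Gubinelli \cite{Gub} and Feyel and de La
Pradelle \cite{FdLP}. Stochastic versions are due to L\^e \cite{Le} and,
with jumps, to Allan and Pieper \cite{AP}; here the triangle inequality
in $L^1$ is enough. Approximating the process uniformly in the mesh is a
familiar strategy for discretization errors, used recently by Hirokane
\cite{Hir} for integrated errors on a regular grid. Our proof of the mark
limit is a shortened form of \cite[Lemma 4.1]{Guo}. From it we take the
induction over successive jumps, the Radon--Nikodym density on the
predictable sigma-field, and the conditional centering of time averages.
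We standardize the marks and treat the two sides of a jump in turn. This
removes the random kernels, the jumps of the test martingale, and the
separate tightness argument.

Section~\ref{sec:main} states the theorem. Section~\ref{sec:marks}
contains the localization and the mark limit. Section~\ref{sec:lemmas}
proves the elementary case and the bisection estimate, which are combined
in Section~\ref{sec:proof}. We assume only textbook facts on martingales,
stochastic integrals and stable convergence, for which see
\cite{JP,JS}.

\section{Notation and main result}\label{sec:main}

\subsection{Model and assumptions}

We work on a filtered space $(\Omega,\F,(\F_t)_{t\ge0},\Pp)$ with the
usual conditions. It carries a $d'$-dimensional $(\F_t)$-Brownian motion
$W$ and an $(\F_t)$-Poisson random measure $p$ on $\R_+\times E$, whose
compensator is $q(ds,dz)=ds\,\lambda(dz)$. Vectors and matrices have the
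Euclidean norm. The observed process takes values in $\R^d$ and is given by
\begin{equation}\label{eq:X}
 X_t=X_0+\int_0^t b_s\,ds+\int_0^t\sigma_s\,dW_s
 +(\delta\ind_{\{\norm\delta\le1\}})\star(p-q)_t
 +(\delta\ind_{\{\norm\delta>1\}})\star p_t,
\end{equation}
with $b$ progressively measurable and $\delta$ predictable. The
assumptions are those of \cite{Guo}.
\begin{enumerate}[label=\textnormal{(\roman*)}]
 \item \textbf{Hypothesis (H).}
 The process $b$ is locally bounded and $\sigma$ is adapted and
 c\`adl\`ag. For some stopping times $\rho_m\uparrow\infty$ and
 deterministic nonnegative $\Gamma_m\in L^2(\lambda)$, we have
 $\norm{\delta(s,z)}\wedge1\le\Gamma_m(z)$ whenever $s\le\rho_m$.
 \item \textbf{Sampling intensity.}
 $\theta$ is a positive adapted c\`adl\`ag process, and almost every path
 of $\theta$ and of $1/\theta$ is bounded on compact intervals.
 \item \textbf{Test function.}
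 $f\in C^2(\R^d;\R)$, $f(0)=0$, $Df(0)=0$, and
 $\norm{D^2f(x)}=o(\norm x)$ as $x\to0$.
\end{enumerate}
By Taylor's formula, (iii) gives $f(x)=o(\norm x^3)$ and
$Df(x)=o(\norm x^2)$ at zero. We regard $Df$ as a row vector.

\subsection{Statistic and stable limit}

The grid is defined by
\[
 \tau_0^n=0,\qquad
 \tau_{i+1}^n=\tau_i^n+\frac1{n\theta_{\tau_i^n}},\qquad
 N_n(t)=\max\{i:\tau_i^n\le t\}.
\]
Write $\Delta_i^nX=X_{\tau_i^n}-X_{\tau_{i-1}^n}$. The normalized error is
\begin{equation}\label{eq:Zn}
 Z_t^n=\sqrt n\Biggl(\,\sum_{i=1}^{N_n(t)}f(\Delta_i^nX)
                 -\sum_{0<s\le t}f(\Delta X_s)\Biggr).
\end{equation}
Let $(T_j)_{j\ge1}$ list each jump time of $X$ once, with unused entries
equal to $\infty$. On a product extension, with expectation
$\widetilde\E$, let $U_j\sim\mathrm{Unif}(0,1)$ and
$\Psi_j^-,\Psi_j^+\sim N(0,I_{d'})$, $j\ge1$, be independent of one
another and of $\F$. The limit is
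\begin{equation}\label{eq:Z}
 Z_t=\sum_{j:\,T_j\le t}\frac{Df(\Delta X_{T_j})}{\sqrt{\theta_{T_j-}}}
 \Bigl(\sqrt{U_j}\,\sigma_{T_j-}\Psi_j^-
       +\sqrt{1-U_j}\,\sigma_{T_j}\Psi_j^+\Bigr).
\end{equation}

The notation $Y_n\st Y$ means that
$\E[B\varphi(Y_n)]\to\widetilde\E[B\varphi(Y)]$ for all bounded
$\F$-measurable $B$ and bounded continuous $\varphi$. Equivalently, $Y_n$
converges in law to $Y$ after weighting by any bounded probability density
$B$. It is therefore enough to take $B\ge0$ and to let $\varphi$ range
over the complex exponentials, or over the bounded Lipschitz functions.
We shall use the standard fact that if $Y_n\st Y$, and $V_n\to V$ in
probability on the original space, then $g(V_n,Y_n)\st g(V,Y)$ for every
continuous $g$.

\begin{theorem}[{Guo \cite[Theorem 2.1]{Guo}}]\label{thm:main}
Assume \textnormal{(i)--(iii)}. Almost surely, the series in
\eqref{eq:Zn} and \eqref{eq:Z} converge absolutely for all $t$. For any
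deterministic times $t_1,\dots,t_k\ge0$,
\begin{equation}\label{eq:main}
 (Z_{t_1}^n,\dots,Z_{t_k}^n)\st(Z_{t_1},\dots,Z_{t_k}).
\end{equation}
\end{theorem}

In particular, $\theta$ may depend on $X$, and the three processes $X$,
$\sigma$ and $\theta$ may jump together.

\subsection{Existence and conditional law of the limit}\label{sec:existence}

Since $X$ is a semimartingale, $\sum_{s\le t}\norm{\Delta X_s}^2<\infty$
almost surely. Taking the conditional expectation given $\F$, we deduce
\begin{equation}\label{eq:dominating}
 \sum_{j:\,T_j\le t}\norm{\Delta X_{T_j}}^2
       \bigl(1+\norm{\Psi_j^-}+\norm{\Psi_j^+}\bigr)<\infty
 \quad\text{almost surely}.
\end{equation}
The paths of $\Delta X$, $\sigma$ and $1/\theta$ are bounded on $[0,t]$,
and $|f(x)|+\norm{Df(x)}=O(\norm x^2)$ on bounded sets. Both series in the
theorem are thus dominated by a finite random multiple of
\eqref{eq:dominating}, which proves its first assertion.

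The triples $(U_j,\Psi_j^-,\Psi_j^+)$ are independent and identically
distributed given $\F$. Hence the conditional law of the process $Z$ does
not depend on the enumeration $(T_j)$. As $Df(0)=0$, it is also unchanged
if the list includes times at which $X$ does not jump. Only this
conditional law matters in \eqref{eq:main}, so we may use whichever list
is convenient.

\section{Stable convergence of the local marks}\label{sec:marks}

\subsection{Localization and the sampling intervals}\label{sec:localization}

It suffices to prove \eqref{eq:main} when, for a constant $K\ge1$ and a
deterministic function $\Gamma$,
\begin{equation}\label{eq:bounded}
 \begin{gathered}
 \norm{b_s}\le K,\qquad \norm{\sigma_s}\le K,\qquad
 \norm{\delta(s,z)}\le\Gamma(z),\qquad \int_E\Gamma^2\,d\lambda\le K,\\
 K^{-1}\le\theta_s\le K,\qquad \norm{D^2f(x)}\le K(\norm x\wedge1).
 \end{gathered}
\end{equation}
This is the usual localization, as in \cite[Lemma 4.4.9]{JP}. Indeed, the
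stopping times
\[
 \pi_m=\rho_m\wedge\inf\bigl\{s:\norm{b_s}+\norm{\sigma_s}
          +\norm{X_s-X_0}+\theta_s+\theta_s^{-1}>m\bigr\}
\]
tend to infinity. Replace $b$, $\sigma$, $\delta$ and $\theta$ by
\[
 b\ind_{\{s<\pi_m\}},\qquad \sigma\ind_{\{s<\pi_m\}},\qquad
 \delta\ind_{\{s\le\pi_m,\ \norm\delta\le2m\}},\qquad
 (\theta\vee m^{-1})\wedge m,
\]
and multiply $f$ by a smooth compactly supported function equal to one on
$\{\norm x\le2m+1\}$. The new data satisfy (i)--(iii) and
\eqref{eq:bounded}, with $\Gamma=2m\Gamma_m$. Before $\pi_m$, the
increments and jumps of $X$ have norm at most $2m$, and $X$, $\sigma$ and
$\theta$ are unchanged. Both sides of \eqref{eq:main} are therefore
unchanged on $\{\pi_m>\max_l t_l\}$. This event does not depend on $n$,
and its probability tends to one.

We assume \eqref{eq:bounded} for the rest of the paper. In particular,
\begin{equation}\label{eq:fbounds}
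 |f(x)|\le K(\norm x^2\wedge\norm x^3),\qquad
 \norm{Df(x)}\le K\norm x^2.
\end{equation}
The length $h_i^n=\tau_i^n-\tau_{i-1}^n$ and the number of completed
intervals satisfy
\begin{equation}\label{eq:steps}
 h_i^n\le K/n,\qquad N_n(t)\le Knt.
\end{equation}
By induction on $i$, the length $h_i^n$ is $\F_{\tau_{i-1}^n}$-measurable
and $\tau_{i-1}^n+uh_i^n$ is a bounded stopping time for every
$u\in[0,1]$.

For $s\in(\tau_{i-1}^n,\tau_i^n]$ put $\ell_n(s)=\tau_{i-1}^n$ and
$r_n(s)=\tau_i^n$. With the convention $0/0=0$, the standardized marks at
$s$ are
\[
 U_s^n=\frac{s-\ell_n(s)}{r_n(s)-\ell_n(s)},\qquad
 \Psi_s^{n,-}=\frac{W_s-W_{\ell_n(s)}}{\sqrt{s-\ell_n(s)}},\qquad
 \Psi_s^{n,+}=\frac{W_{r_n(s)}-W_s}{\sqrt{r_n(s)-s}}.
\]
The processes $r_n$ and $\xi^n=(U^n,\Psi^{n,-})$ are adapted and
left-continuous on $(0,\infty)$, hence predictable. By the strong Markov
property, for a finite stopping time $T$ and an $\F_T$-measurable $h>0$,
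\begin{equation}\label{eq:Markov}
 h^{-1/2}(W_{T+h}-W_T)\ \text{ is $N(0,I_{d'})$ and independent of $\F_T$}.
\end{equation}

\subsection{The limit of the marks}

\begin{lemma}\label{lem:marks}
Assume \eqref{eq:bounded}. Let $A\subset E$ be measurable with
$0<\lambda(A)<\infty$, and let $S_1<S_2<\cdots$ be the jump times of
$t\mapsto p((0,t]\times A)$. For every $J\ge1$,
\[
 \bigl(U_{S_j}^n,\Psi_{S_j}^{n,-},\Psi_{S_j}^{n,+}\bigr)_{j\le J}
 \st\bigl(U_j,\Psi_j^-,\Psi_j^+\bigr)_{j\le J}.
\]
\end{lemma}

\begin{proof}
Fix a bounded $\F$-measurable $B\ge0$ and continuous complex functions
$\varphi_j,\psi_j$ of modulus at most one. Put
$\bar\varphi_j=\widetilde\E\varphi_j(U_1,\Psi_1^-)$,
$\bar\psi_j=\widetilde\E\psi_j(\Psi_1^+)$, and
\[
 P_0^n=1,\qquad
 P_j^n=P_{j-1}^n\,\varphi_j(\xi_{S_j}^n)\,\psi_j(\Psi_{S_j}^{n,+}).
\]
These products include the complex exponentials. By induction, it is
enough to prove that for each $j$
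\begin{equation}\label{eq:induction}
 \E[BP_j^n]-\bar\varphi_j\bar\psi_j\,\E[BP_{j-1}^n]\longrightarrow0.
\end{equation}

Write $S=S_j$. The compensation formula gives
\begin{equation}\label{eq:compensation}
 \E[v_S]\le\lambda(A)\,\E\int_0^\infty v_s\,ds
 \qquad\text{for every predictable }v\ge0.
\end{equation}
Taking $v_s=\ind_{\{r_n(s)=s\}}$ shows that $r_n(S)>S$ almost surely.

Let $\zeta_n=r_n(S_{j-1})$, with $\zeta_n=0$ if $j=1$. This is a stopping
time and $P_{j-1}^n$ is $\F_{\zeta_n}$-measurable, so
$Q_s^n=P_{j-1}^n\ind_{\{s>\zeta_n\}}$ is predictable. By \eqref{eq:steps},
almost surely $Q_S^n=P_{j-1}^n$ for large $n$. The left side of
\eqref{eq:induction} thus equals
$\E[B\chi_n]+\bar\psi_j\,\E[Bv_S^n]+o(1)$, where
\[
 \chi_n=Q_S^n\,\varphi_j(\xi_S^n)
          \bigl(\psi_j(\Psi_S^{n,+})-\bar\psi_j\bigr),\qquad
 v_s^n=Q_s^n\bigl(\varphi_j(\xi_s^n)-\bar\varphi_j\bigr).
\]
Both quantities have modulus at most two.

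\emph{Step 1: after the jump.}
The variables $Q_S^n$, $\xi_S^n$ and $r_n(S)$ are $\F_S$-measurable, so
$\E[\chi_n\mid\F_S]=0$ by \eqref{eq:Markov}. Since $\chi_n$ is
$\F_{S+K/n}$-measurable,
\[
 |\E[B\chi_n]|\le2\,\E\bigl|\E[B\mid\F_{S+K/n}]-\E[B\mid\F_S]\bigr|.
\]
This tends to zero by backward martingale convergence and right
continuity of the filtration.

\emph{Step 2: before the jump.}
By \eqref{eq:compensation}, the finite measure $v\mapsto\E[Bv_S]$ on the
predictable sigma-field has a density $g\in L^1(d\Pp\,ds)$. It therefore
suffices to show that
\begin{equation}\label{eq:weak}
 \E\int_0^\infty v_s^ng_s\,ds\longrightarrow0
 \qquad\text{for every }g\in L^1(d\Pp\,ds).
\end{equation}
As $\zeta_n$ is a grid point, $Q^n$ equals the
$\F_{\tau_{i-1}^n}$-measurable variable
$P_{j-1}^n\ind_{\{\zeta_n\le\tau_{i-1}^n\}}$ throughout
$(\tau_{i-1}^n,\tau_i^n]$. At $s=\tau_{i-1}^n+uh_i^n$, with $0<u\le1$, the
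conditional law of $\xi_s^n$ given $\F_{\tau_{i-1}^n}$ is the law of
$(u,\Psi_1^-)$, by \eqref{eq:Markov}. Integrating over $u$, and noting
that $\{\tau_i^n\le t\}\in\F_{\tau_{i-1}^n}$, we see that
\[
 \ind_{\{\tau_i^n\le t\}}\int_{\tau_{i-1}^n}^{\tau_i^n}v_s^n\,ds,
 \qquad i\ge1,
\]
are martingale differences for $(\F_{\tau_i^n})_i$. They are bounded by
$2K/n$ and vanish for $i>Knt$. Adding the last, incomplete interval gives
\[
 \Bigl\lVert\int_0^tv_s^n\,ds\Bigr\rVert_{L^2(\Pp)}
 \le\frac{2K}n\bigl(\sqrt{Knt}+1\bigr)\longrightarrow0.
\]
This proves \eqref{eq:weak} for $g=\ind_{G\times[0,t]}$ with $G\in\F$.
Such functions span a dense subspace of $L^1(d\Pp\,ds)$ and $|v^n|\le2$,
so \eqref{eq:weak} holds in general.
\end{proof}

\section{Two key lemmas}\label{sec:lemmas}

Lemma~\ref{lem:elementary} proves the theorem for a restricted class of
processes, and Lemma~\ref{lem:bisection} is the estimate that will remove
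the restriction. Both use the function
\[
 \Phi(x,y)=f(x+y)-f(x)-f(y).
\]

\subsection{Elementary semimartingales}

We call $X$ \emph{elementary} if two conditions hold. First,
$\delta(s,z)=0$ for $z$ outside a deterministic set $A$ with
$\lambda(A)<\infty$. Second, there are stopping times
$0=\nu_0\le\nu_1\le\cdots$, tending to infinity, such that $\sigma$ is
constant on each $[\nu_m,\nu_{m+1})$. In that case $\int\sigma\,dW$ is,
path by path, a finite sum of Brownian increments multiplied by the
values of $\sigma$.

\begin{lemma}\label{lem:elementary}
If \eqref{eq:bounded} holds and $X$ is elementary, then \eqref{eq:main}
holds.
\end{lemma}

\begin{proof}
Let $(S_j)$ be as in Lemma~\ref{lem:marks}; if $\lambda(A)=0$, all sums
over $j$ below are empty. Then
\[
 X_t=\widehat X_t+\sum_{j:\,S_j\le t}\Delta X_{S_j},\qquad
 \widehat X_t=X_0+\int_0^t\widehat b_s\,ds+\int_0^t\sigma_s\,dW_s,
\]
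with $\norm{\widehat b_s}\le K+\lambda(A)$. Fix $t$. Almost surely no
$S_j$ equals $t$. For large $n$, the times $S_j\le t$ then lie in
distinct sampling intervals, all completed by time $t$, and
\begin{equation}\label{eq:split}
 Z_t^n=\sqrt n\sum_{i=1}^{N_n(t)}f(\Delta_i^n\widehat X)
   +\sum_{j:\,S_j\le t}\sqrt n\,\Phi(\Delta X_{S_j},y_j^n),\qquad
 y_j^n=\widehat X_{r_n(S_j)}-\widehat X_{\ell_n(S_j)}.
\end{equation}

The absolute value of the first term is at most
\[
 \max_{i\le N_n(t)}
   \frac{|f(\Delta_i^n\widehat X)|}{\norm{\Delta_i^n\widehat X}^3}
 \ \cdot\ \sqrt n\sum_{i\le Knt}\norm{\Delta_i^n\widehat X}^3 .
\]
The maximum tends to zero almost surely, because $\widehat X$ is
continuous and $f(x)=o(\norm x^3)$. The other factor is bounded in $L^1$,
since the Burkholder--Davis--Gundy inequality and \eqref{eq:steps} give
$\sup_i\E\norm{\Delta_i^n\widehat X}^3=O(n^{-3/2})$. So the first term
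tends to zero in probability.

Now let $S=S_j$. For large $n$, the path of $\sigma$ equals $\sigma_{S-}$
on $[\ell_n(S),S)$ and $\sigma_S$ on $[S,r_n(S)]$. As
$r_n(S)-\ell_n(S)=(n\theta_{\ell_n(S)})^{-1}$, we have almost surely
\[
 \sqrt n\,y_j^n=\frac1{\sqrt{\theta_{\ell_n(S)}}}
   \Bigl(\sqrt{U_S^n}\,\sigma_{S-}\Psi_S^{n,-}
        +\sqrt{1-U_S^n}\,\sigma_S\Psi_S^{n,+}\Bigr)+O(n^{-1/2}).
\]
Here $\theta_{\ell_n(S)}\to\theta_{S-}$, because $\ell_n(S)\to S$ and
$\ell_n(S)<S$. By Lemma~\ref{lem:marks}, $\sqrt n\,y_j^n$ is tight.
Taylor's formula gives $|\Phi(x,y)-Df(x)y|\le K\norm y^2$, so the $j$th
summand in \eqref{eq:split} is
$Df(\Delta X_{S_j})\sqrt n\,y_j^n+o_{\Pp}(1)$.

Use the list $(S_j)$ in \eqref{eq:Z}. Lemma~\ref{lem:marks} now shows that
the terms with $j\le J$ in \eqref{eq:split} converge stably to those in
\eqref{eq:Z}, jointly for $t=t_1,\dots,t_k$. There are no further terms
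on $\{S_{J+1}>\max_lt_l\}$, and the probability of this event tends to one
as $J\to\infty$.
\end{proof}

\subsection{A bisection estimate}

The next lemma concerns a single sampling interval, rescaled to $[0,1]$.
For a c\`adl\`ag process $Y$ on $[0,1]$ write
\[
 Y_{u,v}=Y_v-Y_u,\qquad
 e(Y)=f(Y_{0,1})-\sum_{0<u\le1}f(\Delta Y_u).
\]

\begin{lemma}\label{lem:bisection}
Let $f$ satisfy \textnormal{(iii)} and \eqref{eq:bounded}. Let $Y$ and
$Y'$ be $\R^d$-valued c\`adl\`ag processes adapted to a filtration
$(\G_u)_{0\le u\le1}$. Suppose that, for constants $L,\kappa\ge0$ and all
$0\le u\le v\le1$,
\begin{align*}
 \E\bigl[\norm{Y_{u,v}}^2+\norm{Y'_{u,v}}^2\bigm|\G_u\bigr]&\le L^2(v-u),\\
 \E\bigl[\norm{Y_{u,v}-Y'_{u,v}}^2\bigm|\G_u\bigr]&\le\kappa^2(v-u).
\end{align*}
Then $e(Y)$ and $e(Y')$ are well defined, and
$\E|e(Y)-e(Y')|\le5KL^2\kappa$.
\end{lemma}

\begin{proof}
Let $I_m(Y)=\sum f(Y_{u,v})$, the sum running over the $2^m$ dyadic
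intervals $(u,v]\subset(0,1]$ of length $2^{-m}$.

\emph{Step 1: the limit of the dyadic sums.}
We recall the proof of the classical fact (compare \cite{Lep} and
\cite{Jac}) that
\begin{equation}\label{eq:LLN}
 I_m(Y)\longrightarrow\sum_{0<u\le1}f(\Delta Y_u)
 \quad\text{in probability}.
\end{equation}
The dyadic sums $\Sigma_m=\sum\norm{Y_{u,v}}^2$ have mean at most $L^2$.
By Fatou's lemma, so does
$\Sigma=\sum_u\norm{\Delta Y_u}^2\le\liminf_m\Sigma_m$. In view of
\eqref{eq:fbounds}, the series in \eqref{eq:LLN} converges absolutely.
Fix $a>0$. For large $m$, the finitely many jumps of norm greater than $a$
lie in distinct dyadic intervals, and the increments over these intervals
converge to those jumps. As the path is c\`adl\`ag, all other increments
eventually have norm at most $2a$. By \eqref{eq:fbounds}, the two sides of
\eqref{eq:LLN} then differ by at most $2Ka(\Sigma_m+\Sigma)$ plus a term
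tending to zero almost surely. Since $a$ is arbitrary, \eqref{eq:LLN}
follows. The same holds for $Y'$.

\emph{Step 2: one bisection.}
We have
$\norm{D_x\Phi(x,y)}=\norm{Df(x+y)-Df(x)}\le K(\norm x+\norm y)\norm y$,
and symmetrically for $D_y\Phi$. Put $\alpha=\norm x\vee\norm{x'}$ and
$\beta=\norm y\vee\norm{y'}$. The mean value theorem gives
\begin{align}\label{eq:Phi}
 &|\Phi(x,y)-\Phi(x',y')|
 \le K(\alpha+\beta)\bigl(\beta\norm{x-x'}+\alpha\norm{y-y'}\bigr)\notag\\
 &\qquad=K\bigl(\alpha\norm{x-x'}\cdot\beta+\norm{x-x'}\cdot\beta^2
        +\alpha^2\cdot\norm{y-y'}+\alpha\cdot\beta\norm{y-y'}\bigr).
\end{align}
Let $x,y$ be the increments of $Y$ over $(u,u+h]$ and $(u+h,u+2h]$, and
let $x',y'$ be those of $Y'$. In each of the four products in
\eqref{eq:Phi}, the factor before the dot is $\G_{u+h}$-measurable, the
factor after it involves only the second interval, and each factor has
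degree at most two. Conditioning on $\G_{u+h}$ and applying the
Cauchy--Schwarz inequality to each factor bounds the mean of every product
by $L^2\kappa h^{3/2}$. Hence
\begin{equation}\label{eq:onestep}
 \E|\Phi(x,y)-\Phi(x',y')|\le4KL^2\kappa\,h^{3/2}.
\end{equation}

\emph{Step 3: summation.}
The difference $I_m(Y)-I_{m+1}(Y)$ is a sum of $2^m$ terms $\Phi(x,y)$ as
above, with $h=2^{-m-1}$. By \eqref{eq:LLN},
$e(Y)=\sum_{m\ge0}(I_m(Y)-I_{m+1}(Y))$ in probability, and likewise for
$Y'$. Fatou's lemma and \eqref{eq:onestep} yield
\[
 \E|e(Y)-e(Y')|\le4KL^2\kappa\sum_{m\ge0}2^m\,2^{-3(m+1)/2}
 =(2+2\sqrt2)KL^2\kappa\le5KL^2\kappa.\qedhere
\]
\end{proof}

\section{Proof of the theorem}\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Absolute convergence was shown in Section~\ref{sec:existence}, and by
Section~\ref{sec:localization} it remains to prove \eqref{eq:main} under
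\eqref{eq:bounded}. Below, $\eps$ runs through $1,\frac12,\frac13,\dots$,
and $C$ denotes constants depending only on $K$.

\emph{Step 1: an elementary approximation.}
We use the usual step approximation of a c\`adl\`ag integrand, as in
\cite{Kar}:
\[
 \nu_0=0,\qquad
 \nu_{m+1}=\inf\{s>\nu_m:\norm{\sigma_s-\sigma_{\nu_m}}>\eps\},\qquad
 \sigma_s^\eps=\sigma_{\nu_m}\ \text{ for }s\in[\nu_m,\nu_{m+1}).
\]
Since $\sigma$ is c\`adl\`ag, $\nu_m\to\infty$. Also
$\norm{\sigma^\eps-\sigma}\le\eps$ everywhere. Let $X^\eps$ be the process
\eqref{eq:X} with coefficients $b$, $\sigma^\eps$ and
$\delta\ind_{\{\Gamma>\eps\}}$. It satisfies \eqref{eq:bounded} with the
same $K$, and it is elementary because
$\lambda(\Gamma>\eps)\le K\eps^{-2}$. Its jump $\Delta X_s^\eps$ is either
$0$ or $\Delta X_s$, and it is $\Delta X_s$ whenever
$\norm{\Delta X_s}>\eps$.

Define $Z^{n,\eps}$ and $Z^\eps$ by \eqref{eq:Zn} and \eqref{eq:Z} with
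$(X^\eps,\sigma^\eps)$ in place of $(X,\sigma)$. We keep the same
$\theta$, and so the same grid, as well as the same list $(T_j)$ and the
same auxiliary variables. By Lemma~\ref{lem:elementary},
\begin{equation}\label{eq:first}
 (Z_{t_l}^{n,\eps})_{l\le k}\st(Z_{t_l}^\eps)_{l\le k}
 \qquad(n\to\infty).
\end{equation}
As $\eps\to0$, each term of $Z_t^\eps$ converges to the corresponding term
of $Z_t$. By \eqref{eq:fbounds}, it is bounded by $C$ times the
corresponding term of \eqref{eq:dominating}. Thus
\begin{equation}\label{eq:second}
 Z_t^\eps\longrightarrow Z_t\quad\text{almost surely}\qquad(\eps\to0).
\end{equation}

\emph{Step 2: comparison of the errors.}
Compensating all the jumps, we can write
\begin{gather*}
 X=X_0+\int_0^\cdot\bar b_s\,ds+\int_0^\cdot\sigma_s\,dW_s
      +\delta\star(p-q),\\
 X-X^\eps=\int_0^\cdot(\sigma_s-\sigma_s^\eps)\,dW_s
      +(\delta\ind_{\{\Gamma\le\eps\}})\star(p-q),
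\end{gather*}
where $\bar b=b+\int\delta\ind_{\{\norm\delta>1\}}\,d\lambda$ has norm at
most $2K$. Put
$\kappa_\eps^2=\eps^2+\int_{\{\Gamma\le\eps\}}\Gamma^2\,d\lambda$, which is
at most $1+K$ and tends to zero with $\eps$. For a constant $h\le K$ and
bounded stopping times $S\le T\le S+h$, the isometries for stochastic
integrals give
\begin{equation}\label{eq:moments}
 \begin{aligned}
 \E\bigl[\norm{X_T-X_S}^2+\norm{X_T^\eps-X_S^\eps}^2\bigm|\F_S\bigr]
   &\le Ch,\\
 \E\bigl[\norm{(X-X^\eps)_T-(X-X^\eps)_S}^2\bigm|\F_S\bigr]
   &\le C\kappa_\eps^2h.
 \end{aligned}
\end{equation}

Fix $n$ and $i$, and set $\tau(u)=\tau_{i-1}^n+uh_i^n$,
$\G_u=\F_{\tau(u)}$, $Y_u=X_{\tau(u)}$ and $Y'_u=X_{\tau(u)}^\eps$. Then
$e(Y)$ is the error on the $i$th interval,
\[
 e_i^n(X)=f(\Delta_i^nX)-\sum_{\tau_{i-1}^n<s\le\tau_i^n}f(\Delta X_s),
\]
and $e(Y')=e_i^n(X^\eps)$. By \eqref{eq:moments} with $h=K(v-u)/n$,
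Lemma~\ref{lem:bisection} applies with $L^2=C/n$ and
$\kappa^2=C\kappa_\eps^2/n$. It gives
\[
 \E|e_i^n(X)-e_i^n(X^\eps)|\le C\kappa_\eps n^{-3/2}.
\]
Now $Z_t^n$ differs from $\sqrt n\sum_{i\le N_n(t)}e_i^n(X)$ only through
jumps in $(t-K/n,t]$. Since $|f(x)|\le K\norm x^2$, the compensation
formula bounds this difference by $K^3/\sqrt n$ in $L^1$. The same is true
for $X^\eps$. Summing over $i\le Knt$, we obtain
\begin{equation}\label{eq:third}
 \E|Z_t^n-Z_t^{n,\eps}|\le C\bigl(t\kappa_\eps+n^{-1/2}\bigr).
\end{equation}

\emph{Step 3: conclusion.}
Write $\mathbf Z^n$, $\mathbf Z^\eps$ and $\mathbf Z$ for the vectors of
values at $t_1,\dots,t_k$. Let $B$ be $\F$-measurable with $|B|\le1$, and
let $\varphi$ be bounded and $1$-Lipschitz on $\R^k$. By \eqref{eq:first}
and \eqref{eq:third},
\[
 \limsup_{n\to\infty}
 \bigl|\E[B\varphi(\mathbf Z^n)]-\widetilde\E[B\varphi(\mathbf Z)]\bigr|
 \le C\kappa_\eps\sum_{l=1}^kt_l
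   +\widetilde\E\bigl|\varphi(\mathbf Z^\eps)-\varphi(\mathbf Z)\bigr|.
\]
By \eqref{eq:second}, the right side tends to zero with $\eps$. This
proves \eqref{eq:main}.
\end{proof}

\end{document}
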